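\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ls}{\mathcal L^\star}
\newcommand{\xs}{x^\star}
\newcommand{\mus}{\mu^\star}
\newcommand{\hs}{\widehat s}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A Single Energy Estimate for Inexact Conditional Gradient with Augmented Lagrangian and Proximal Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
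\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Silveti-Falls, Molinari and Fadili for ICGALP, their inexact and stochastic conditional gradient method for affinely constrained composite problems in Hilbert spaces. The original argument uses two Lyapunov functions and a separate coercivity argument for the multipliers. We show that one inequality, valid along each sample path, controls the primal gap, the dual gap and the constraint violation together. Almost sure feasibility, convergence of the Lagrangian values, weak convergence of the multipliers, and all the pointwise and ergodic rates follow from it. The proof needs fewer hypotheses than the original one: given a saddle point, it uses no qualification or closed range condition. It also improves the ergodic feasibility rate from $O(\Gamma_k^{-1/2})$ to $O(\Gamma_k^{-1})$, where $\Gamma_k$ is the sum of the step sizes up to iteration $k$.
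\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\HH_p,\HH_d,\HH_v$ be real Hilbert spaces of any dimension, let $A:\HH_p\to\HH_d$ and $T:\HH_p\to\HH_v$ be bounded linear operators, and let $b\in\HH_d$. The problem of interest is
\begin{equation}\label{P}\tag{$\mathscr P$}
\min_{x\in\HH_p}\{\Phi(x):Ax=b\},\qquad \Phi:=f+g\circ T+h.
\end{equation}
The three functions are convex. We access $f$ through its gradient, $g$ through its proximal mapping, and $h$ through a linear minimization oracle. The dual problem is
\begin{equation}\label{D}\tag{$\mathscr D$}
\max_{\mu\in\HH_d}q(\mu),\qquad q(\mu):=\inf_{x\in\HH_p}\LL(x,\mu),\qquad \LL(x,\mu):=\Phi(x)+\ip{\mu}{Ax-b}.
\end{equation}
In terms of the Fenchel conjugate, \eqref{D} minimizes $-q(\mu)=\Phi^*(-A^*\mu)+\ip{\mu}{b}$.

Silveti-Falls, Molinari and Fadili introduced the CGALP algorithm for \eqref{P} in \cite{cgalp}, and its inexact and stochastic extension ICGALP in \cite{icgalp}. The main result of \cite{icgalp} is its optimality theorem (Theorem~4.11), which includes the conclusions of its feasibility theorem (Theorem~4.7). Our purpose is to prove both more simply. Statement numbers and comparisons refer to the May 2020 arXiv version of \cite{icgalp}.

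\subsection{Contribution and prior work}
The proof in \cite{icgalp} has three stages. First, feasibility is obtained from a Lyapunov function built on the exact minimizers of a smoothed augmented Lagrangian, of the kind used by Hong and Luo \cite{hongluo} and by Gidel, Pedregosa and Lacoste-Julien \cite{gidel}. Second, the multipliers are bounded by a coercivity argument from \cite{cgalp}, which requires a qualification condition. Third, these facts are used in the estimate of another Lyapunov function to obtain optimality. The weak convergence of the multipliers and the rates are then referred to \cite{cgalp}.

We replace the three stages by one estimate,
\begin{equation}\label{eq:intro}
E_{k+1}\le E_k-\gamma_k\big(\LL(x_k,\mus)-q(p_k)+\delta\norm{Ax_k-b}^2\big)+\text{summable terms}.
\end{equation}
Here $(x_k,\mu_k)$ are the iterates, $\gamma_k$ is the step size, $\rho_k$ is the penalty parameter, $p_k=\mu_k+\rho_k(Ax_k-b)$, $\mus$ is any dual solution, and $\delta>0$. The energy $E_k$ is not new: it is the second Lyapunov function of \cite{cgalp,icgalp}, up to a constant and with a factor $1-\gamma_k$ removed. The simplification comes from three changes in how it is estimated.
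\begin{itemize}
\item The constraint violation created by the dual step is absorbed by the decrease in the primal step. Hence neither feasibility nor boundedness of the multipliers has to be known in advance.
\item The oracle output is compared with every point of $\operatorname{dom}h$, and not only with a solution. This puts the dual function $q$ into \eqref{eq:intro}, which identifies the weak cluster points of $(\mu_k)$. No smoothed dual function or exact inner minimizer appears.
\item Probability is used once, to show that the weighted errors are almost surely summable. The rest of the proof is deterministic, so one null set serves for all dual solutions.
\end{itemize}
Several hypotheses of \cite{icgalp} become unnecessary; they are listed in Remark~\ref{rem:compare}.

The individual tools are classical. The vector $p_k$ is the update of the method of multipliers \cite{hestenes}. That a conditional gradient step gains a fraction of the optimality gap is standard \cite{jaggi}, and is used for augmented Lagrangians in \cite{gidel}. Weak convergence is obtained by Opial's argument \cite{opial}. Bounding an averaged residual by summing the multiplier updates is familiar from dual subgradient methods \cite{nedic}. The related analyses of Yurtsever, Fercoq and Cevher \cite{cgal} and of Wang, Pong and Woodstock \cite{wpw} let the penalty tend to infinity and restrict the dual steps in order to control the multipliers. They do not cover the bounded penalties considered here.

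\subsection{Organization}
Section~\ref{sec:prelim} collects elementary facts on sequences and Moreau envelopes. Section~\ref{sec:alg} states the algorithm and the hypotheses. Section~\ref{sec:main} proves \eqref{eq:intro} and deduces the two theorems, and Section~\ref{sec:conc} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
Sequences are indexed by $k\ge0$, and $\ell^1_+$ is the set of nonnegative summable sequences. The first lemma is a form of the conditional Borel--Cantelli lemma; see \cite{chen}. The variables in it need not be adapted to the filtration.

\begin{lemma}\label{lem:bc}
Let $(\mathcal F_k)$ be a filtration and let $X_k\ge0$ be random variables. If $\sum_k\EE[X_k\mid\mathcal F_k]<\infty$ almost surely, then $\sum_kX_k<\infty$ almost surely.
\end{lemma}
\begin{proof}
Fix an integer $N\ge1$ and let $I_k$ be the indicator of the event $\{\sum_{i\le k}\EE[X_i\mid\mathcal F_i]\le N\}\in\mathcal F_k$. Then $\EE\sum_kI_kX_k=\EE\sum_kI_k\EE[X_k\mid\mathcal F_k]\le N$. So $\sum_kX_k<\infty$ almost surely on the event that every $I_k$ equals $1$. The union of these events over $N$ has probability one.
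\end{proof}

\begin{lemma}\label{lem:mono}
Let $(u_k)$ be bounded below and satisfy $u_{k+1}\le u_k-a_k+e_k$, where $a_k\ge0$ and $(e_k)\in\ell^1_+$. Then $(u_k)$ converges and $(a_k)\in\ell^1_+$.
\end{lemma}
\begin{proof}
The sequence $u_k+\sum_{i\ge k}e_i$ is bounded below and decreases by at least $a_k$ at step $k$.
\end{proof}

The next lemma is a variant of a result of Alber, Iusem and Solodov \cite{alber}. Versions of it are also used in \cite{cgalp,icgalp}.

\begin{lemma}\label{lem:seq}
Let $\gamma_k>0$ satisfy $\Gamma_k:=\sum_{i=0}^k\gamma_i\to\infty$ and $\sum_k\gamma_k^2<\infty$. Let $w_k\ge0$ satisfy $\sum_k\gamma_kw_k<\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have $\min_{i\le k}w_i=o(1/\Gamma_k)$ and $\liminf_k\Gamma_kw_k=0$.
\item If $w_{k+1}\le w_k+\kappa(\gamma_k+e_k)$ for some $\kappa\ge0$ and $(e_k)\in\ell^1_+$, then $w_k\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
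(i) Fix $m$, take any $k$ with $\Gamma_k\ge2\Gamma_m$, and let $j$ minimize $w_j$ over $m<j\le k$. Then
\[
\Gamma_jw_j\le\Gamma_kw_j\le2(\Gamma_k-\Gamma_m)w_j\le2\sum_{i>m}\gamma_iw_i .
\]
The right-hand side tends to $0$ as $m\to\infty$, which gives both claims.

(ii) Put $u_k=\min\{w_k,1\}$ and $t_k=\kappa(\gamma_k+e_k)$. Then $u_{k+1}\le u_k+t_k$, so
\[
u_{k+1}^2\le u_k^2+2\kappa(\gamma_kw_k+e_k)+t_k^2 .
\]
By Lemma~\ref{lem:mono}, $(u_k^2)$ converges. By (i), its limit is $0$.
\end{proof}

Let $g$ be proper, convex and lower semicontinuous. For $\beta>0$, its Moreau envelope is $g^\beta(v):=\min_y\{g(y)+\norm{y-v}^2/(2\beta)\}$, and the minimizer is $\prox_{\beta g}(v)$. We set $g^0:=g$. We use the following textbook facts \cite[Chapter~12]{bc}: $g^\beta$ is convex and differentiable, its gradient $(\mathrm{Id}-\prox_{\beta g})/\beta$ is $1/\beta$-Lipschitz, and $(g^\beta)^t=g^{\beta+t}$.

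\begin{proposition}\label{prop:moreau}
Suppose that $g$ has a subgradient of norm at most $M$ at $v$. Then so does every $g^\beta$, and
\begin{equation}\label{eq:moreau}
0\le g^{\beta'}(v)-g^\beta(v)\le\tfrac12(\beta-\beta')M^2\qquad(0\le\beta'\le\beta).
\end{equation}
\end{proposition}
\begin{proof}
Let $u_0$ be the given subgradient and let $u_\beta=\nabla g^\beta(v)$ for $\beta>0$. The optimality condition for the proximal point reads $u_\beta\in\partial g(v-\beta u_\beta)$. Monotonicity of $\partial g$ gives $\ip{u_0-u_\beta}{u_\beta}\ge0$, so $\norm{u_\beta}\le M$. If $t=\beta-\beta'>0$, then
\[
g^{\beta'}(v)\ge(g^{\beta'})^t(v)\ge g^{\beta'}(v)+\inf_y\Big\{\ip{u_{\beta'}}{y-v}+\frac{\norm{y-v}^2}{2t}\Big\}\ge g^{\beta'}(v)-\frac{tM^2}{2}.\qedhere
\]
\end{proof}

\section{Algorithm and Assumptions}\label{sec:alg}
Write $\C:=\operatorname{dom}h$. The algorithm has positive deterministic parameters $\gamma_k,\beta_k,\rho_k,\theta_k$. It is subject to two random errors: $\lambda_k\in\HH_p$ in the gradient and proximal terms, and $\lambda_k^s\ge0$ in the oracle.

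\medskip
\noindent\textbf{Algorithm 1} (ICGALP \cite{icgalp})\textbf{.} Start from $x_0\in\C$ and $\mu_0\in\HH_d$. For $k=0,1,\dots$, compute
\begin{align*}
z_k&=\nabla f(x_k)+T^*\big(Tx_k-\prox_{\beta_kg}(Tx_k)\big)/\beta_k+A^*\mu_k+\rho_kA^*(Ax_k-b)+\lambda_k,\\
\hs_k&\in\big\{s:\ h(s)+\ip{z_k}{s}\le\min\nolimits_{s'}\{h(s')+\ip{z_k}{s'}\}+\lambda^s_k\big\},\\
x_{k+1}&=x_k+\gamma_k(\hs_k-x_k),\\
\mu_{k+1}&=\mu_k+\theta_k(Ax_{k+1}-b).
\end{align*}
We use the notation
\begin{gather*}
r_k:=Ax_k-b,\qquad p_k:=\mu_k+\rho_kr_k,\qquad \Gamma_k:=\sum_{i=0}^k\gamma_i,\qquad \mathcal S_k:=\sigma(x_0,\mu_0,\hs_0,\dots,\hs_k),\\
\LL_k(x,\mu):=f(x)+g^{\beta_k}(Tx)+h(x)+\ip{\mu}{Ax-b}+\frac{\rho_k}2\norm{Ax-b}^2 .
\end{gather*}
The two theorems of \cite{icgalp} use different averages. To cover both, we let $\bar x_k$ stand for either of the sequences
\begin{equation}\label{eq:avg}
\frac1{\Gamma_k}\sum_{i=0}^k\gamma_ix_i,\qquad\frac1{\Gamma_k}\sum_{i=0}^k\gamma_ix_{i+1}.
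\end{equation}

\subsection{Assumptions on the functions}
\begin{enumerate}[label=(H.\arabic*),leftmargin=*]
\item\label{H1} The functions $f,g,h$ are proper, convex and lower semicontinuous.
\item\label{H2} The function $f$ is differentiable on an open set containing $\C$. There are $K\ge0$ and $\zeta:(0,1]\to\mathbb R_+$ such that, for all $x,s\in\C$ and $\gamma\in(0,1]$,
\[
f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+K\zeta(\gamma).
\]
\item\label{H3} The set $\C$ is weakly compact. We write $d_\C$ for its diameter and $B:=\sup_{x\in\C}\norm{Ax-b}$.
\item\label{H4} There is $M\ge0$ such that, for each $x\in\C$, $\partial g(Tx)$ has an element of norm at most $M$.
\item\label{H5} The Lagrangian $\LL$ has a saddle point. We write $\Ls$ for its value there.
\end{enumerate}
Thus $\operatorname{dom}\Phi=\C$. By \ref{H5}, problems \eqref{P} and \eqref{D} have the common value $\Ls$, and the saddle points are exactly the pairs of a primal and a dual solution. Every dual solution $\mus$ satisfies
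\begin{equation}\label{eq:saddle}
q(\mu)\le\Ls\le\LL(x,\mus)\qquad(x\in\HH_p,\ \mu\in\HH_d).
\end{equation}
The function $q$ is an infimum of $B$-Lipschitz affine functions and is finite at $\mus$. It is therefore finite everywhere, $B$-Lipschitz and weakly upper semicontinuous. By \ref{H4} and Proposition~\ref{prop:moreau}, inequality \eqref{eq:moreau} holds on $T\C$, and $g^\beta\circ T$ is $M\norm T$-Lipschitz on $\C$ for every $\beta\ge0$.

\subsection{Assumptions on the parameters and error terms}
\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item\label{S1} We have $\gamma_k\in(0,1]$ and $\Gamma_k\to\infty$, and $(\zeta(\gamma_k))$, $(\gamma_k^2/\beta_k)$, $(\gamma_k\beta_k)$ are summable.
\item\label{S2} The sequence $(\beta_k)$ is nonincreasing with limit $0$, and $(\rho_k)$ is nondecreasing and bounded.
\item\label{S3} We have $\theta_k=\gamma_k/c$, where $c>0$ and $\delta:=\rho_0-1/c>0$.
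\item\label{S4} Almost surely, $\sum_k\gamma_{k+1}\EE\big[\norm{\lambda_{k+1}}+\lambda^s_{k+1}\mid\mathcal S_k\big]<\infty$.
\end{enumerate}

\begin{remark}\label{rem:compare}
These assumptions hold under the hypotheses of either theorem of \cite{icgalp}, which are labelled (A.$n$) and (P.$n$) there. Only \ref{H2} and \ref{S3} are not restatements.

Assumption (A.2) provides a function $F$ such that $F-f$ is convex and the Bregman divergence of $F$ satisfies $D_F(x+\gamma(s-x),x)\le K\zeta(\gamma)$. Convexity of $F-f$ gives $D_f\le D_F$, hence \ref{H2}. Assumptions (P.4)--(P.6) give $\gamma_k\le\overline M\gamma_{k+1}$ and $c\rho_0>2\overline M$. Since $0<\gamma_0\le\overline M^{\,k}$ for all $k$, we have $\overline M\ge1$, hence \ref{S3}.

We do not use Lipschitz continuity of $h$ (A.5), closedness of $\operatorname{ran}A$ (A.7), the qualification condition (A.8), bounds on $\gamma_k/\gamma_{k+1}$ (P.5), the coupling condition (P.7), monotonicity of $(\gamma_k)$, or $\mu_0\in\operatorname{ran}A$.
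\end{remark}

\section{Main Results}\label{sec:main}
Assumptions \ref{H1}--\ref{H5} and \ref{S1}--\ref{S4} are in force throughout this section.

\subsection{Preparatory Results}
All remainders will be bounded by multiples of
\[
\eps_k:=\zeta(\gamma_k)+\frac{\gamma_k^2}{\beta_k}+\gamma_k\beta_k+(\beta_k-\beta_{k+1})+(\rho_{k+1}-\rho_k)+\gamma_k\big(\norm{\lambda_k}+\lambda_k^s\big).
\]
By \ref{S1}, \ref{S2}, \ref{S4} and Lemma~\ref{lem:bc}, $(\eps_k)\in\ell^1_+$ almost surely. \emph{Fix an outcome for which this holds, and then fix an arbitrary dual solution $\mus$.} Everything below is deterministic. The constants in $O(\cdot)$ may depend on the outcome and on $\mus$, but not on $k$. Note that $\gamma_k^2\le\beta_0\eps_k$.

The points $x_k$ and $\hs_k$ lie in the bounded convex set $\C$. So $\norm{r_k}\le B$ and
\begin{equation}\label{eq:steps}
\norm{x_{k+1}-x_k}+\norm{r_{k+1}-r_k}+\norm{\mu_{k+1}-\mu_k}=O(\gamma_k).
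\end{equation}
Since $(\beta_k)$ is nonincreasing, $\beta_k\Gamma_k\le\sum_i\gamma_i\beta_i<\infty$. Summing \eqref{eq:steps} thus gives the crude bound
\begin{equation}\label{eq:crude}
\norm{\mu_k-\mus}=O(\Gamma_k)=O(1/\beta_k).
\end{equation}

\begin{lemma}[Primal step]\label{lem:primal}
We have
\[
\LL_k(x_{k+1},\mu_k)-\LL_k(x_k,\mu_k)\le-\gamma_k\big(\LL(x_k,p_k)-q(p_k)\big)+O(\eps_k).
\]
\end{lemma}
\begin{proof}
Let $v_k:=z_k-\lambda_k$. This is the gradient at $x_k$ of the convex function
\[
\varphi_k(x):=f(x)+g^{\beta_k}(Tx)+\ip{p_k}{Ax-b}.
\]
It is also the gradient at $x_k$ of the sum of the terms of $\LL_k(\cdot,\mu_k)$ other than $h$. Apply \ref{H2} to $f$ and convexity to $h$. Apply the usual descent lemma to the remaining terms of $\LL_k(\cdot,\mu_k)$, whose gradient is Lipschitz with constant $\norm T^2/\beta_k+\rho_k\norm A^2=O(1/\beta_k)$. This gives
\[
\LL_k(x_{k+1},\mu_k)-\LL_k(x_k,\mu_k)\le\gamma_k\big(h(\hs_k)-h(x_k)+\ip{v_k}{\hs_k-x_k}\big)+K\zeta(\gamma_k)+O(\gamma_k^2/\beta_k).
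\]
Let $e_k:=\lambda_k^s+d_\C\norm{\lambda_k}$. For every $s\in\C$, the choice of $\hs_k$, the convexity of $\varphi_k$ and \eqref{eq:moreau} give, in turn,
\begin{align*}
h(\hs_k)-h(x_k)+\ip{v_k}{\hs_k-x_k}
&\le h(s)-h(x_k)+\ip{v_k}{s-x_k}+e_k\\
&\le(\varphi_k+h)(s)-(\varphi_k+h)(x_k)+e_k\\
&\le\LL(s,p_k)-\LL(x_k,p_k)+\tfrac12\beta_kM^2+e_k .
\end{align*}
Take the infimum over $s\in\C$ and note that $\gamma_k(\frac12\beta_kM^2+e_k)=O(\eps_k)$.
\end{proof}

Define the energy and the total gap by
\begin{align*}
E_k&:=\LL_k(x_k,\mu_k)-\Ls+\frac c2\norm{\mu_k-\mus}^2,\\
\Delta_k&:=\big(\LL(x_k,\mus)-\Ls\big)+\big(\Ls-q(p_k)\big)+\delta\norm{r_k}^2 .
\end{align*}
Each of the three terms of $\Delta_k$ is nonnegative, by \eqref{eq:saddle} and \ref{S3}.

\begin{lemma}[Energy estimate]\label{lem:energy}
We have $E_{k+1}\le E_k-\gamma_k\Delta_k+O(\eps_k)$.
\end{lemma}
\begin{proof}
Recall that $\mu_{k+1}-\mu_k=\gamma_kr_{k+1}/c$. By \eqref{eq:moreau} and \eqref{eq:steps},
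\begin{align*}
\LL_{k+1}(x_{k+1},\mu_{k+1})-\LL_k(x_{k+1},\mu_k)
&\le\frac{\gamma_k}c\norm{r_{k+1}}^2+\frac{\beta_k-\beta_{k+1}}2M^2+\frac{\rho_{k+1}-\rho_k}2B^2\\
&=\frac{\gamma_k}c\norm{r_k}^2+O(\eps_k).
\end{align*}
Expanding the square,
\begin{align*}
\frac c2\norm{\mu_{k+1}-\mus}^2-\frac c2\norm{\mu_k-\mus}^2
&=\gamma_k\ip{\mu_k-\mus}{r_{k+1}}+\frac{\gamma_k^2}{2c}\norm{r_{k+1}}^2\\
&=\gamma_k\ip{\mu_k-\mus}{r_k}+O(\eps_k),
\end{align*}
because $\gamma_k\ip{\mu_k-\mus}{r_{k+1}-r_k}=O(\gamma_k^2/\beta_k)$ by \eqref{eq:steps} and \eqref{eq:crude}. Add these two estimates to Lemma~\ref{lem:primal}, and substitute
\[
\LL(x_k,p_k)=\LL(x_k,\mus)+\ip{\mu_k-\mus}{r_k}+\rho_k\norm{r_k}^2 .
\]
The inner products cancel, leaving
\[
E_{k+1}-E_k\le-\gamma_k\big(\LL(x_k,\mus)-q(p_k)+(\rho_k-1/c)\norm{r_k}^2\big)+O(\eps_k).
\]
Finally, $\rho_k-1/c\ge\delta$.
\end{proof}

\begin{proposition}\label{prop:gap}
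The sequence $(E_k)$ converges, $(\mu_k)$ is bounded, and $\Delta_k\to0$. Moreover, $w_k:=\Delta_k+\Delta_{k+1}$ satisfies
\begin{equation}\label{eq:rates}
\sum_k\gamma_kw_k<\infty,\qquad\min_{i\le k}w_i=o(1/\Gamma_k),\qquad\liminf_k\Gamma_kw_k=0 .
\end{equation}
\end{proposition}
\begin{proof}
On $\C$ we have $\LL_k(\cdot,\mu_k)=\LL(\cdot,\mus)+R_k$, where
\[
R_k(x):=(g^{\beta_k}-g)(Tx)+\ip{\mu_k-\mus}{Ax-b}+\frac{\rho_k}2\norm{Ax-b}^2 .
\]
Therefore
\begin{equation}\label{eq:split}
E_k=\big(\LL(x_k,\mus)-\Ls\big)+R_k(x_k)+\frac c2\norm{\mu_k-\mus}^2 .
\end{equation}
By \eqref{eq:saddle} and \eqref{eq:moreau}, it follows that
\[
E_k\ge\frac c2\norm{\mu_k-\mus}^2-B\norm{\mu_k-\mus}-\frac12\beta_0M^2 .
\]
So $(E_k)$ is bounded below. By Lemmas~\ref{lem:energy} and~\ref{lem:mono}, it converges and $\sum_k\gamma_k\Delta_k<\infty$. The same lower bound then shows that $(\mu_k)$ is bounded.

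We next bound the increase of each term of $\Delta_k$. Since $(\mu_k)$ is bounded, the functions $R_k$ are Lipschitz on $\C$ with a common constant. Since $q(p_k)\le\LL(x_k,p_k)$, Lemma~\ref{lem:primal} and \eqref{eq:steps} give
\[
\LL(x_{k+1},\mus)-\LL(x_k,\mus)\le R_k(x_k)-R_k(x_{k+1})+O(\eps_k)=O(\gamma_k+\eps_k).
\]
Also, by \eqref{eq:steps},
\[
|q(p_{k+1})-q(p_k)|\le B\norm{p_{k+1}-p_k}=O(\gamma_k+\rho_{k+1}-\rho_k),\qquad\norm{r_{k+1}}^2-\norm{r_k}^2=O(\gamma_k).
\]
Hence $\Delta_{k+1}\le\Delta_k+O(\gamma_k+\eps_k)$, and $\Delta_k\to0$ by Lemma~\ref{lem:seq}(ii). Multiplying the last inequality by $\gamma_k$ and summing gives $\sum_k\gamma_k\Delta_{k+1}<\infty$. Now \eqref{eq:rates} follows from Lemma~\ref{lem:seq}(i).
\end{proof}

\subsection{Asymptotic feasibility}

\begin{theorem}[Feasibility]\label{thm:feas}
Under \ref{H1}--\ref{H5} and \ref{S1}--\ref{S4}, the iterates of Algorithm~1 almost surely have the following properties.
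\begin{enumerate}[label=(\roman*)]
\item $\norm{Ax_k-b}\to0$.
\item $\min_{i\le k}\norm{Ax_i-b}=o(1/\sqrt{\Gamma_k})$, and $\norm{Ax_k-b}\le1/\sqrt{\Gamma_k}$ for infinitely many $k$.
\item $\norm{A\bar x_k-b}=O(1/\Gamma_k)$ for both averages in \eqref{eq:avg}.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\delta\norm{r_k}^2\le\Delta_k\le w_k$, claims (i) and (ii) follow from Proposition~\ref{prop:gap}. For (iii), the sums $\sum_{i\le k}\gamma_ir_{i+1}=c(\mu_{k+1}-\mu_0)$ are bounded. So are the sums $\sum_{i\le k}\gamma_ir_i$, because $\gamma_i\norm{r_{i+1}-r_i}=O(\gamma_i^2)$ is summable. Divide by $\Gamma_k$.
\end{proof}

\subsection{Optimality}
Let $\psi:\mathbb R_+\to[0,\infty]$ be nondecreasing and vanish only at $0$. Recall that $\Phi$ is uniformly convex on $\C$ with modulus $\psi$ if, for all $x,y\in\C$ and $t\in(0,1)$,
\begin{equation}\label{eq:uc}
\Phi(tx+(1-t)y)+t(1-t)\psi(\norm{x-y})\le t\Phi(x)+(1-t)\Phi(y).
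\end{equation}

\begin{theorem}[Optimality]\label{thm:opt}
Under \ref{H1}--\ref{H5} and \ref{S1}--\ref{S4}, the iterates of Algorithm~1 almost surely have the following properties, for every saddle point $(\xs,\mus)$ and both averages in \eqref{eq:avg}.
\begin{enumerate}[label=(\roman*)]
\item $\LL(x_k,\mus)\to\Ls=\LL(\xs,\mus)$ and $q(\mu_k)\to\Ls$.
\item Every weak cluster point $x_\infty$ of $(x_k)$ solves \eqref{P}, and $(\mu_k)$ converges weakly to a solution $\mu_\infty$ of \eqref{D}. In particular, $(x_\infty,\mu_\infty)$ is a saddle point.
\item $\min_{i\le k}\LL(x_i,\mus)-\Ls=o(1/\Gamma_k)$, and $\LL(x_{k+1},\mus)-\Ls\le1/\Gamma_k$ for infinitely many $k$.
\item $\LL(\bar x_k,\mus)-\Ls=O(1/\Gamma_k)$ and $|\Phi(\bar x_k)-\Phi(\xs)|=O(1/\Gamma_k)$.
\item If $\xs$ is the only solution of \eqref{P}, then $(x_k,\mu_k)$ converges weakly to the saddle point $(\xs,\mu_\infty)$. If $\Phi$ is uniformly convex on $\C$ with modulus $\psi$, then $x_k\to\xs$ strongly and $\psi(\norm{\bar x_k-\xs})=O(1/\Gamma_k)$.
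\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $\Delta_k\to0$, both $\LL(x_k,\mus)$ and $q(p_k)$ tend to $\Ls$. Moreover, $|q(\mu_k)-q(p_k)|\le B\rho_k\norm{r_k}\to0$.

(ii) Since $r_k\to0$, we have $Ax_\infty=b$. The function $\LL(\cdot,\mus)$ is weakly lower semicontinuous, so (i) gives $\Phi(x_\infty)=\LL(x_\infty,\mus)\le\Ls$. Hence $x_\infty$ solves \eqref{P}. Likewise, by (i) and weak upper semicontinuity of $q$, every weak cluster point of $(\mu_k)$ solves \eqref{D}.

We have $R_k(x_k)\to0$, because $\beta_k\to0$, $r_k\to0$ and $(\mu_k)$ is bounded. Since $(E_k)$ converges, \eqref{eq:split} and (i) show that $\norm{\mu_k-\mus}$ converges. The outcome was fixed before $\mus$ was chosen, so this holds for every dual solution. In particular, it holds for any two weak cluster points $\mu',\mu''$ of $(\mu_k)$. Subtracting the squared distances shows that $\ip{\mu_k}{\mu'-\mu''}$ converges. Its limit equals both $\ip{\mu'}{\mu'-\mu''}$ and $\ip{\mu''}{\mu'-\mu''}$, so $\mu'=\mu''$. The bounded sequence $(\mu_k)$ thus has a single weak cluster point and converges weakly to it.

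(iii) Both $\LL(x_k,\mus)-\Ls$ and $\LL(x_{k+1},\mus)-\Ls$ lie in $[0,w_k]$. Apply \eqref{eq:rates}.

(iv) By convexity, $0\le\LL(\bar x_k,\mus)-\Ls\le\Gamma_k^{-1}\sum_{i\le k}\gamma_iw_i=O(1/\Gamma_k)$. The second claim follows from $\Phi(\bar x_k)=\LL(\bar x_k,\mus)-\ip{\mus}{A\bar x_k-b}$ and Theorem~\ref{thm:feas}(iii).

(v) The first claim follows from (ii) and the boundedness of $(x_k)$. For the second, note that $\LL(\cdot,\mus)$ differs from $\Phi$ by an affine function, so it also satisfies \eqref{eq:uc}. Take $y=\xs$ and use \eqref{eq:saddle} to get
\[
\Ls+t(1-t)\psi(\norm{x-\xs})\le t\LL(x,\mus)+(1-t)\Ls\qquad(x\in\C).
\]
Subtracting $\Ls$, dividing by $t$ and letting $t\to0$ gives $\psi(\norm{x-\xs})\le\LL(x,\mus)-\Ls$. With $x=x_k$, claim (i) gives $\psi(\norm{x_k-\xs})\to0$, hence $\norm{x_k-\xs}\to0$. With $x=\bar x_k$, claim (iv) gives the rate.
\end{proof}

\section{Conclusion}\label{sec:conc}
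By Remark~\ref{rem:compare}, Theorems~\ref{thm:feas} and~\ref{thm:opt} contain every assertion of Theorems~4.7 and~4.11 of \cite{icgalp}, under weaker hypotheses. Both rest on Lemma~\ref{lem:energy}, which controls the primal gap, the dual gap and the constraint violation at once. The error condition \ref{S4} is the same as in \cite{icgalp}, so any inexact oracle or gradient estimator admissible there is admissible here.

\end{document}
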